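\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{Weak Attractivity Implies Exponential Stability for\\
Multidimensional Fornasini--Marchesini Systems\\
with Matrix Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $m$-dimensional Fornasini--Marchesini recurrence with complex
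matrix coefficients and bounded complex data on the coordinate faces. Bourget
and McMillen showed that it is Lyapunov stable if every solution converges to
zero in the sense of Pringsheim. We remove the convergence hypothesis: the
system is exponentially stable as soon as every solution satisfies
$\inf_\alpha\norm{x_\alpha}=0$. More precisely, if the maximal toral spectral
radius $\rho$ is at least one, then a single bounded datum gives
$\norm{x_\alpha}\ge\rho^{\min_k\alpha_k}$ at every interior site. Among bounds
that depend on the system only through $\rho$, this is optimal up to a constant.
The main tool is a plank theorem for causal kernels that requires no
summability. For operator coefficients on a Banach space, the condition
$\inf_\alpha\norm{x_\alpha}=0$ is not sufficient. There we prove that exponential
stability follows if all solutions tend to zero along two fixed sequences with
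different limiting directions, and that one direction is not enough. Both
stability results carry over to Roesser systems.
\end{abstract}

\section{Introduction}
If a matrix has spectral radius at least one, an eigenvector supplies an orbit
that stays away from the origin. For the Fornasini--Marchesini (FM) recurrence
\cite{FM}
\[
 x_\alpha=A_1x_{\alpha-e_1}+\dots+A_mx_{\alpha-e_m},
\]
the analogue of an eigenvector is a plane wave $z^{-\alpha}v$. When $m\ge2$, a
growing plane wave has unbounded boundary values, so it is not admissible in a
theory with bounded data. It is therefore unclear whether an unstable system
must have an admissible solution that stays away from the origin.

Bourget and McMillen developed the stability theory for bounded data and
Pringsheim convergence. For matrix coefficients they proved that asymptotic
stability is equivalent to $\rho<1$, where $\rho$ is the largest spectral radius
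of $\sum_kz_kA_k$ on the unit torus \cite{BMspec}. They also proved that
attractivity implies Lyapunov stability, first for $m=2$ \cite{BM2D} and then
for all $m$ \cite{BM}, and deduced exponential decay in $\min_k\alpha_k$.
For commuting matrices with $\rho\ge1$, the proof of
\cite[Corollary~4.2]{BMcomm} obtains a solution bounded away from zero from a
common eigenvector and positivity. This is the closest precedent for our
construction. Operator coefficients are treated in \cite{BMbdry} for $m=2$ and
data vanishing at infinity, while the criterion given there for attractivity
with bounded data concerns matrices. For vanishing data, attractivity does not
force $\rho<1$; see Bachelier et al.\ \cite{Bach}.

Call a system \emph{weakly attractive} if every solution with bounded data comes
arbitrarily close to zero. The sites at which it does so may depend on the
solution, may be very sparse, and may remain next to the boundary. For arbitrary
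complex matrices and every $m\ge1$, we prove
\begin{equation}\label{eq:aim}
 \text{weak attractivity}\quad\Longrightarrow\quad\text{exponential stability}.
\end{equation}
This contains the main theorem of \cite{BM}. It follows from a quantitative
statement (Theorem~\ref{thm:main}): if $\rho\ge1$, some bounded datum gives
$\norm{x_\alpha}\ge\rho^{\min_k\alpha_k}$ for all $\alpha$ simultaneously.
Theorem~\ref{thm:banach} extends the result of \cite{BM} to operators on any
complex Banach space when $m\ge2$, and needs convergence in only two directions.
A short reduction then gives the statement for Roesser systems that is
proposed at the end of \cite{BM}.

The difficulty in \eqref{eq:aim} is that one datum must satisfy a lower bound at
every site. Uniform boundedness arguments give large values only along a
subsequence. Ball's plank theorem \cite{Ball}, which M\"uller and
Vr\v{s}ovsk\'y \cite{MV} applied to orbits of operators, gives simultaneous
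bounds if the ratios of these bounds to the norms of the evaluation maps are
summable. Here those norms can be bounded on infinite slabs, as they are for
$m=2$ and $A_1=A_2=2/3$. In Section~\ref{sec:plank} we use causality in place of
summability, at the cost of an arbitrarily small exponential loss.
Section~\ref{sec:growth} shows how to obtain the exact rate despite that loss.

\section{Model and spectral preliminaries}\label{sec:prelim}

Write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, $\one=(1,\dots,1)$,
$\abs\alpha=\sum_k\alpha_k$ and $\min\alpha=\min_k\alpha_k$. Multi-indices are
ordered componentwise, and $e_k$ is the $k$th unit multi-index. Let $X\ne\{0\}$
be a complex Banach space and let $A_1,\dots,A_m$ be bounded operators on $X$.
The FM system is
\begin{equation}\label{eq:FM}
 x_\alpha=\sum_{k=1}^mA_kx_{\alpha-e_k},\qquad\alpha\in\N^m,
\end{equation}
with $x_\beta=\xi_\beta$ on the set $\HH$ of those $\beta\in\N_0^m$ that have
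exactly one zero coordinate. A \emph{datum} is an element
$\xi\in\ell^\infty(\HH;X)$.

\begin{defn}\label{def:stab}
The system is \emph{Lyapunov stable} if there is $C$ with
$\norm{x_\alpha}\le C\norm\xi_\infty$ for all data and all $\alpha\in\N^m$. It is
\emph{exponentially stable} if this holds with $Cq^{\min\alpha}$ in place of $C$,
for some $q\in(0,1)$. It is \emph{attractive} if every datum gives $x_\alpha\to0$
as $\min\alpha\to\infty$. It is \emph{weakly attractive} if every datum gives
$\inf_{\alpha\in\N^m}\norm{x_\alpha}=0$.
\end{defn}

The last term is customary for systems with one time variable \cite{Mir}. It
does not refer to the weak topology.

Put $P(z)=\sum_kz_kA_k$ and define the word sums $W_\gamma$ by
\begin{equation}\label{eq:words}
 P(z)^p=\sum_{\abs\gamma=p}W_\gamma z^\gamma\qquad(p\ge0),
\end{equation}
with $W_\gamma=0$ for $\gamma\notin\N_0^m$. Then $W_0=I$ and
$W_\gamma=\sum_kA_kW_{\gamma-e_k}=\sum_kW_{\gamma-e_k}A_k$ for $\gamma\ne0$.
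Induction on $\abs\alpha$ gives the representation of
\cite[Proposition~3.1]{BMspec}:
\begin{equation}\label{eq:rep}
 x_\alpha=\sum_{\beta\in\HH}G(\alpha,\beta)\xi_\beta,\qquad
 G(\alpha,\beta)=W_{\alpha-\beta-e_k}A_k\quad\text{if }\beta_k=0.
\end{equation}
The kernel $G$ is \emph{causal}: it vanishes unless $\beta\le\alpha$. Summing
geometric series on each face gives
\begin{equation}\label{eq:geom}
 \sum_{\beta\in\HH,\ \beta\le\alpha}q^{\abs{\alpha-\beta}}
 \le m(1-q)^{1-m}q^{\min\alpha}\qquad(0<q<1).
\end{equation}

Let $r(\cdot)$ denote the spectral radius. For $t\in\R^m$ set
\[
 \rho(t)=\max\{r(P(z)):\abs{z_k}=e^{t_k}\text{ for all }k\},
 \qquad\rho=\rho(0).
\]
The maximum exists because $r$ is upper semicontinuous. The first lemma is
standard; compare \cite{BMspec,BMbdry} for matrices.

\begin{lem}[Growth of word sums]\label{lem:growth}
We have $r(P(z))\le\rho\max_k\abs{z_k}$ for all $z\in\C^m$; in particular,
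$r(A_k)\le\rho$. If $\rho<q<1$, then $\norm{W_\gamma}\le Cq^{\abs\gamma}$ for some
$C$, and the system is exponentially stable. If $\rho>0$, then $\log\rho(t)$ is
finite and convex on $\R^m$.
\end{lem}

\begin{proof}
Let $M_p(t)=\max_{\abs\gamma=p}\norm{W_\gamma}e^{t\cdot\gamma}$. The sum
\eqref{eq:words} has at most $(p+1)^m$ terms, so
$r(P(z))\le\liminf_pM_p(t)^{1/p}$ whenever $\abs{z_k}\le e^{t_k}$ for all $k$.
If $\sigma>\rho(t)$, the resolvent $(\lambda-P(z))^{-1}$ is bounded on the compact
set $\abs\lambda=\sigma$, $\abs{z_k}=e^{t_k}$. Hence $\norm{P(z)^p}\le C\sigma^p$
on that torus, and Cauchy's estimate gives $M_p(t)\le C\sigma^p$. Thus
$\rho(t)=\lim_pM_p(t)^{1/p}$. The first assertion now follows by homogeneity,
the second from \eqref{eq:rep} and \eqref{eq:geom}, and the third from the
convexity of $\log M_p$ and the bound $\rho(t)\ge\rho e^{\min t}$.
\end{proof}

A spectral value of maximal modulus is an approximate eigenvalue. If
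$\rho(t)>0$, dividing a maximizing point by such a value therefore yields
$z\in\C^m$ such that
\begin{equation}\label{eq:critical}
 \abs{z_k}=e^{t_k}/\rho(t)\ \text{ for all }k,\qquad
 1\text{ is an approximate eigenvalue of }P(z).
\end{equation}

\begin{lem}[Plane-wave identity]\label{lem:wave}
Let $G_\alpha(z)=\sum_{\beta\in\HH,\,\beta\le\alpha}G(\alpha,\beta)z^{\alpha-\beta}$.
If $P(z)v=v$, then $G_\alpha(z)v=v$. If $1$ is an approximate eigenvalue of
$P(z)$, then $\norm{G_\alpha(z)}\ge1$.
\end{lem}

\begin{proof}
Let $S=\sum_{0\le\gamma\le\alpha-\one}W_\gamma z^\gamma$, and expand $SP(z)$ as the
sum of the terms $W_\gamma A_kz^{\gamma+e_k}$. Those with $\gamma_k<\alpha_k-1$ add
up to $S-I$. Those with $\gamma_k=\alpha_k-1$ add up to $G_\alpha(z)$. Hence
$I-G_\alpha(z)=S(I-P(z))$, which gives both claims.
\end{proof}

\section{A plank theorem for causal kernels}\label{sec:plank}

We begin with a finite statement in which the loss depends only on the number of
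constraints that share a variable. Its proof maximizes a product of affine
functions, as in the polynomial approach to plank problems of Ortega-Moreno,
Zhao, and Glazyrin, Karasev and Polyanskii \cite{OM,Zhao,GKP}.

\begin{lem}[Sparse constraints]\label{lem:sparse}
Let $J$ and $B$ be finite sets, and let $K(\alpha,\beta)$, for $\alpha\in J$ and
$\beta\in B$, be bounded operators on $X$. Suppose that for each $\beta$ at most
$L$ of them are nonzero, where $L\ge1$. Given vectors $y_\alpha\in X$, there are
$\eta_\beta\in X$ with $\norm{\eta_\beta}\le1$ such that
\[
 \Bigl\lVert y_\alpha+\sum_{\beta\in B}K(\alpha,\beta)\eta_\beta\Bigr\rVert
 \ge\frac1{8L^2}\max_{\beta\in B}\norm{K(\alpha,\beta)}\qquad(\alpha\in J).
\]
\end{lem}

\begin{proof}
Let $N_\alpha=\max_\beta\norm{K(\alpha,\beta)}$ and discard the $\alpha$ with
$N_\alpha=0$. Choose $\beta(\alpha)\in B$, a unit vector $u_\alpha$ and a unit
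functional $\psi_\alpha$ with
$\abs{\psi_\alpha(K(\alpha,\beta(\alpha))u_\alpha)}\ge N_\alpha/2$. For
$w\in\C^J$ put
\[
 \eta_\beta(w)=\frac1L\sum_{\alpha:\,\beta(\alpha)=\beta}w_\alpha u_\alpha,\qquad
 F_\alpha(w)=\psi_\alpha\Bigl(y_\alpha+\sum_\beta K(\alpha,\beta)\eta_\beta(w)\Bigr).
\]
On the closed unit polydisk, $\norm{\eta_\beta(w)}\le1$. The coefficient of
$w_\alpha$ in the affine function $F_\alpha$ has modulus at least $N_\alpha/(2L)$.
The product $\prod_\alpha F_\alpha$ is a nonzero polynomial of degree at most $L$
in each variable. Let its modulus attain its maximum $M>0$ over the polydisk at
$w^*$.

Freeze all variables except $w_\alpha$ at their values in $w^*$. The resulting
polynomial $g$ satisfies $\abs{g(\zeta)}\le M(1+1/L)^L\le3M$ for
$\abs\zeta\le1+1/L$. By the Schwarz lemma,
$\abs{g(\zeta)-g(w^*_\alpha)}\le4ML\abs{\zeta-w^*_\alpha}$ for
$\abs{\zeta-w^*_\alpha}\le1/L$. So every zero of $g$ is at distance at least
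$1/(4L)$ from $w^*_\alpha$. Applying this to the zero of the factor $F_\alpha$
gives $\abs{F_\alpha(w^*)}\ge N_\alpha/(8L^2)$.
\end{proof}

The next lemma assumes neither translation invariance nor a uniform bound on the
kernel. The datum is built by successive corrections, in the spirit of Schmidt's
games \cite{Schmidt} and of the Peres--Schlag method \cite{PS}. The main point is
to schedule corrections of all scales so that later ones cannot undo earlier
ones.

\begin{lem}[Causal plank theorem]\label{lem:plank}
Let $\eps>0$. Let $K(\alpha,\beta)$, for $\alpha\in\N^m$ and $\beta\in\HH$, be
bounded operators on $X$ that vanish unless $\beta\le\alpha$. Then there is a
datum $\xi$, whose norm is bounded in terms of $m$ and $\eps$ only, such that
\[
 \Bigl\lVert\sum_\beta K(\alpha,\beta)\xi_\beta\Bigr\rVert
 \ge\max_{\beta\le\alpha}e^{-\eps\abs{\alpha-\beta}}\norm{K(\alpha,\beta)}
 \qquad\text{for all }\alpha\in\N^m.
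\]
\end{lem}

\begin{proof}
\emph{Step 1: the schedule.}
Let $\varphi(s)=s/2$ for $s\le4$ and $\varphi(s)=\sqrt s$ for $s\ge4$. This
function is increasing and concave on $\R$. The function $f(s)=s-\varphi(s)$
satisfies $f(0)=0$ and
\begin{equation}\label{eq:slope}
 \tfrac12(s-s')\le f(s)-f(s')\le s-s'\qquad(s'\le s).
\end{equation}
For $p\in\N$, let $\ell_p$ be the largest power of $2$ dividing $p$, and set
\[
 t_p=\ell_p^4,\qquad a_p=e^{-\eps f(t_p)},\qquad
 B_p=\{\beta\in\HH:-\ell_p\le\abs\beta+t_p-p<\ell_p\}.
\]
Each $B_p$ is finite. For each $j\ge0$, the sets $B_p$ with $\ell_p=2^j$ partition
$\HH$. At stage $p$ we will choose a datum $\eta^p$ supported in $B_p$, with
$\norm{\eta^p}_\infty\le1$. The pointwise sum $\xi=\sum_pa_p\eta^p$ then satisfies
$\norm\xi_\infty\le\sum_{j\ge0}e^{-\eps16^j/2}$.

\emph{Step 2: assigning a stage to each site.}
Let $D$ be a large integer. Every requirement on $D$ below depends only on $m$
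and $\eps$. Fix $\alpha\in\N^m$. By a \emph{pair} we mean $(p,\beta)$ with
$\beta\in B_p$ and $\beta\le\alpha$. To a pair we attach the numbers
\[
 d=\abs{\alpha-\beta}+D,\qquad s=\abs\alpha+D-p,\qquad t=t_p,\qquad
 g=d-f(s)-f(t).
\]
The definition of $B_p$ and \eqref{eq:slope} give
\begin{equation}\label{eq:pair}
 \abs{s+t-d}\le t^{1/4},\qquad s\le d,\qquad
 \abs{g-\varphi(t)-\varphi(d-t)}\le t^{1/4}.
\end{equation}
Call the pair \emph{balanced} if $d/400\le t\le d-d/400$. If $D$ is large, every
balanced pair has $s\ge d/500$, and the following two statements hold.
\begin{enumerate}
\item[(i)] Every $\beta\in\HH$ with $\beta\le\alpha$ belongs to a pair with
$g\ge1.2\sqrt d$.
\item[(ii)] Every unbalanced pair has $g\le1.1\sqrt d$.
\end{enumerate}
Indeed, $t\mapsto\varphi(t)+\varphi(d-t)$ is concave and symmetric about $d/2$.
For (i), take for $t$ a power of $16$ in $[d/17,16d/17]$. Then
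$g\ge5\sqrt{d/17}-d^{1/4}$, and $5/\sqrt{17}>1.21$. For (ii), if $t\le2d$ then
\[
 g\le\varphi(d/400)+\varphi(d)+(2d)^{1/4}=1.05\sqrt d+(2d)^{1/4}.
\]
If $t>2d$, then $g\le\sqrt t-t/4+t^{1/4}<0$.

Define
\[
 \theta_\alpha=\sup_{(p,\beta)}a_p\norm{K(\alpha,\beta)}e^{-\eps f(s)}
 =\sup_{(p,\beta)}\norm{K(\alpha,\beta)}e^{\eps(g-d)},
\]
where the supremum is over all pairs. There are finitely many balanced pairs.
By (i) and (ii), the supremum is attained at one of them. Select such a pair,
and call its stage $p(\alpha)$. Statements (i) and (ii) also show that
\begin{equation}\label{eq:theta}
 \theta_\alpha\ge e^{-\eps D}\max_{\beta\le\alpha}
 e^{-\eps\abs{\alpha-\beta}}\norm{K(\alpha,\beta)},
\end{equation}
and that every pair satisfies
\begin{equation}\label{eq:influence}
 a_p\norm{K(\alpha,\beta)}\le\theta_\alpha e^{\eps f(s)}\times
 \begin{cases}1&\text{if it is balanced},\\
 e^{-\eps\sqrt d/10}&\text{otherwise}.\end{cases}
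\end{equation}

\emph{Step 3: the corrections.}
Let $J_p=\{\alpha:p(\alpha)=p\}$. For $\alpha\in J_p$, the selected pair has
$\abs\alpha+D-p=s\le d\le400t_p$. Hence $J_p$ is finite. By \eqref{eq:pair}, it
also follows that $\abs{\alpha-\beta}\le402t_p$ for every $\beta\in B_p$ with
$\beta\le\alpha$. So each $\beta\in B_p$ lies below at most $(403t_p)^m$ elements
of $J_p$.

Choose $\eta^1,\eta^2,\dots$ in turn. At stage $p$, apply Lemma~\ref{lem:sparse}
to the kernel $a_pK$ on $J_p\times B_p$, with $y_\alpha$ equal to the contribution
of the earlier stages. If $J_p$ is empty, take $\eta^p=0$.

From now on, fix $\alpha$ and let $p,d,s,t$ refer to its selected pair. Since
$t\le d$, the construction gives
\begin{equation}\label{eq:margin}
 \Bigl\lVert\sum_{p'\le p}a_{p'}\sum_\beta K(\alpha,\beta)\eta^{p'}_\beta\Bigr\rVert
 \ge\frac{\theta_\alpha e^{\eps f(s)}}{8(403d)^{2m}}.
\end{equation}

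\emph{Step 4: the later stages.}
Let $(p',\beta')$ be a pair with $u=p'-p\ge1$, and let $d'$, $s'=s-u$, $t'$ be its
numbers. By \eqref{eq:slope} and \eqref{eq:influence},
\[
 a_{p'}\norm{K(\alpha,\beta')}\le\theta_\alpha e^{\eps f(s)}e^{-\eps E},
\]
where $E=u/2$ if this pair is balanced and $E=u/2+\sqrt{d'}/10$ otherwise. We
claim that, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:gap}
 E\ge u/4+c_0\bigl(d^{1/4}+(d')^{1/4}\bigr).
\end{equation}
There are three cases.
\begin{itemize}
\item If $d'\le s/2$, then $s'\le d'$ gives $u\ge s/2\ge\max(d',d/1000)$.
\item If $d'>s/2$ and the pair is unbalanced, then $d'>d/1000$, so the term
$\sqrt{d'}/10$ suffices.
\item If $d'>s/2$ and the pair is balanced, then $d/1000<d'\le500s'\le500d$.
Thus $d,d',t,t'$ are all within absolute constant factors of one another. Both
$p$ and $p'$ are multiples of $\min(\ell_p,\ell_{p'})$, so
$u\ge\min(t,t')^{1/4}$.
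\end{itemize}
In each case \eqref{eq:gap} follows.

At most $(d')^m$ sites $\beta'\le\alpha$ have a given value of $d'$. The total
contribution of the stages after $p$ therefore has norm at most
\[
 \theta_\alpha e^{\eps f(s)}e^{-\eps c_0d^{1/4}}
 \sum_{u\ge1}e^{-\eps u/4}\sum_{j\ge1}j^me^{-\eps c_0j^{1/4}}.
\]
The two series converge and do not depend on $D$. Since $d\ge D$, for large $D$
this quantity is at most half of the right side of \eqref{eq:margin}. For large
$D$ we also have $e^{\eps f(s)}\ge e^{\eps d/1000}\ge16(403d)^{2m}$. Consequently
$\norm{\sum_\beta K(\alpha,\beta)\xi_\beta}\ge\theta_\alpha$. By \eqref{eq:theta},
the datum $e^{\eps D}\xi$ has the required property.
\end{proof}

\section{Lower bounds for matrix coefficients}\label{sec:growth}

In this section $X=\C^n$. Either some $A_k$ has spectral radius $\rho$, or all
$r(A_k)$ are smaller than $\rho$. In the first case we construct a solution
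directly. In the second, when $\rho>1$, we show that the kernel $G$ grows fast
enough to absorb the loss in Lemma~\ref{lem:plank}.

\begin{lem}[Growth along an axis]\label{lem:axis}
If $r(A_k)=\rho>0$ for some $k$, then some datum gives
$\norm{x_\alpha}\ge\rho^{\alpha_k}$ for all $\alpha\in\N^m$.
\end{lem}

\begin{proof}
We may take $k=1$. Let $A_1v=\lambda v$ with $v\ne0$ and $\abs\lambda=\rho$. For
$m=1$ a multiple of $v$ is the required datum, so assume $m\ge2$. Write
$z'=(z_2,\dots,z_m)$ and
\[
 R=I-\sum_{k\ge2}z_kA_k,\qquad\Delta=\det R,\qquad M=R^{-1}A_1.
\]
The matrix $M$ is rational in $z'$, it equals $A_1$ at $z'=0$, and $\Delta M$ is
polynomial. Factor
\[
 \det(tR-A_1)=\Delta\det(tI-M)=(t-\lambda)^\nu g(t,z'),
\]
where $g$ is a polynomial, of degree $n-\nu$ in $t$, with
$g(\lambda,\cdot)\not\equiv0$. For $\abs t>\rho$ the left side equals
$t^n\det(I-P(1/t,z'))$. By Lemma~\ref{lem:growth} it has no zero on the polydisk
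$\abs{z_k}<1/\rho$ $(k\ge2)$. Let $t\to\lambda$ with $\abs t>\rho$. Hurwitz's
theorem shows that $g(\lambda,\cdot)$ has no zero on this polydisk. In particular
$g(\lambda,0)\ne0$, and hence $\nu\ge1$.

Put $u=\Delta^ng(M,z')v/g(\lambda,0)$. Then $u(0)=v$, and $(M-\lambda)^\nu u=0$ by
the Cayley--Hamilton theorem. For $0\le j<\nu$ the vector $(M-\lambda)^ju$ is
polynomial in $z'$, because $(t-\lambda)^jg$ has degree less than $n$ in $t$.
Therefore, for all integers $i\ge0$,
\[
 \lambda^{-i}M^iu=\sum_{j<\nu}\binom ij\lambda^{-j}(M-\lambda)^ju
 =\sum_{\gamma\in\Gamma}p_\gamma(i)(z')^\gamma.
\]
Here $\Gamma\subset\N_0^{m-1}$ is a fixed finite set, and each $p_\gamma$ is a
vector polynomial of degree less than $n$. Setting $z'=0$ gives $p_0\equiv v$.

Let $(a_\mu)_{\mu\in\N^{m-1}}$ be bounded scalars, extended by zero to $\Z^{m-1}$,
and define
\[
 x_{(i,\mu)}=\lambda^i\sum_{\gamma\in\Gamma}a_{\mu-\gamma}p_\gamma(i)
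 \qquad(i\ge0,\ \mu\in\N_0^{m-1}).
\]
The formal series
$Y_i=\sum_\mu x_{(i,\mu)}(z')^\mu=\bigl(\sum_\mu a_\mu(z')^\mu\bigr)M^iu$
satisfy $RY_i=A_1Y_{i-1}$, so $x$ solves \eqref{eq:FM}. The array $x$ is bounded
on the face $i=0$ and vanishes on the other faces.

It remains to choose the $a_\mu$. Fix a functional $\psi$ with $\psi(v)=1$ and a
set $E$ of $n+1$ real numbers that are linearly independent over $\Q$. We have
\[
 \lambda^{-i}\psi(x_{(i,\mu)})=a_\mu+b_\mu(i),\qquad
 b_\mu=\sum_{\gamma\in\Gamma\setminus\{0\}}a_{\mu-\gamma}\,\psi\circ p_\gamma.
\]
By induction on $\abs\mu$, choose $a_\mu\in E$ outside the rational span of the $n$
coefficients of $b_\mu$. The polynomial $a_\mu+b_\mu$ then has no integer zero, so
its modulus has a positive infimum on $\N$. Since $E$ and $\Gamma$ are finite,
only finitely many such polynomials occur. Hence
$\norm{x_{(i,\mu)}}\ge c\rho^i$ on $\N^m$ for one constant $c>0$. Divide the datum
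by $c$.
\end{proof}

For the second case we need a curve of plane waves along which all coordinates
vary to the same order.

\begin{lem}[A curve of plane waves]\label{lem:curve}
Suppose that $\rho>\max_kr(A_k)$. There are $q\in\N$, nonzero numbers
$c_1,\dots,c_m$, and a holomorphic curve $z(t)$ defined near $t=0$, such that
$\det(I-P(z(t)))=0$ and
\[
 z_k(t)=\zeta_k\exp\bigl(c_kt^q+O(t^{q+1})\bigr),\qquad\abs{\zeta_k}=1/\rho
 \qquad(1\le k\le m).
\]
\end{lem}

\begin{proof}
The hypothesis forces $m\ge2$ and $\rho>0$. By \eqref{eq:critical} there is
$\zeta$ with $\abs{\zeta_k}=1/\rho$ and $\det(I-P(\zeta))=0$. Let
\[
 F(w)=\det\bigl(I-P(\zeta_1e^{w_1},\dots,\zeta_me^{w_m})\bigr).
\]
Then $F(0)=0$, and Lemma~\ref{lem:growth} shows that
\begin{equation}\label{eq:zerofree}
 F(w)\ne0\quad\text{if }\operatorname{Re}w_k<0\text{ for all }k.
\end{equation}
Let $F_0$ be the lowest nonzero homogeneous part of $F$, of degree $\nu\ge1$.

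Suppose that $c,b\in\C^m$ satisfy $F_0(c)=0$, and that $u\mapsto F_0(c+ub)$ is not
identically zero. The function $s^{-\nu}F(s(c+ub))$ is holomorphic in $(s,u)$ and
equals $F_0(c+ub)$ at $s=0$. By the Weierstrass preparation theorem and Puiseux's
theorem, there are $q\in\N$ and a holomorphic germ $u(t)$ such that
\begin{equation}\label{eq:branch}
 u(0)=0,\qquad F\bigl(t^q(c+u(t)b)\bigr)\equiv0.
\end{equation}
If $F_0$ has a zero $c$ with no vanishing coordinate, choose any $b$ with
$F_0(b)\ne0$. Then \eqref{eq:branch} gives the required curve.

Otherwise, by the Nullstellensatz, $F_0$ divides a power of $w_1\cdots w_m$. So
$F_0$ is a monomial, and we may assume that $w_1$ divides it. Apply
\eqref{eq:branch} with $c=(0,1,\dots,1)$ and $b=e_1$ to get
$F(t^qu(t),t^q,\dots,t^q)\equiv0$.

Suppose that $u\not\equiv0$. Then $t^qu(t)=at^{q'}(1+o(1))$ with $a\ne0$ and
$q'>q$. Let $\arg t$ range over an open interval of length $\pi/q$ on which
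$\operatorname{Re}t^q<0$. The argument of $at^{q'}$ then ranges over an interval
longer than $\pi$, so $\operatorname{Re}(at^{q'})<0$ on one of these rays. Small
$t$ on that ray contradict \eqref{eq:zerofree}.

Hence $u\equiv0$. The polynomial
$y\mapsto\det(I-\zeta_1A_1-y\sum_{k\ge2}\zeta_kA_k)$ thus vanishes near $y=1$, and
so also at $y=0$. This gives $r(A_1)\ge\rho$, contrary to the hypothesis.
\end{proof}

\begin{lem}[Exponential sums]\label{lem:exp}
Let $\lambda_1,\dots,\lambda_m\in\C\setminus\{0\}$, and let $Q_1,\dots,Q_m$ be
bounded holomorphic functions on the unit disk with
$\sum_ke^{\lambda_ks}Q_k(s)\equiv1$. With $\kappa=e^{-m-1}/2$,
\[
 \sum_{k=1}^me^{-\kappa\abs{\lambda_k}}\norm{Q_k}_\infty\ge\kappa.
\]
\end{lem}

\begin{proof}
Let $N_j=\lfloor\kappa\abs{\lambda_j}\rfloor$ and $\partial=d/ds$. Apply
$\prod_j(1-\partial/\lambda_j)^{N_j}$ to the identity and evaluate at $0$. This
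gives $1=\sum_k(b_k(\partial)Q_k)(0)$, where
\[
 b_k(y)=\Bigl(-\frac y{\lambda_k}\Bigr)^{N_k}
 \prod_{j\ne k}\Bigl(1-\frac{\lambda_k+y}{\lambda_j}\Bigr)^{N_j}.
\]
The coefficients of $b_k$ are dominated in modulus by those of
\[
 b_k^*(y)=\Bigl(\frac y{\abs{\lambda_k}}\Bigr)^{N_k}
 \prod_{j\ne k}\Bigl(1+\frac{\abs{\lambda_k}+y}{\abs{\lambda_j}}\Bigr)^{N_j}.
\]
For $y\ge0$ we have
$b_k^*(y)\le(y/\abs{\lambda_k})^{N_k}e^{m\kappa(\abs{\lambda_k}+y)}$. Cauchy's
estimate gives $\abs{Q_k^{(p)}(0)}\le p!\norm{Q_k}_\infty$, and
$p!=\int_0^\infty y^pe^{-y}\,dy$. Since $m\kappa\le1/2$ and
$N_k!\le(\kappa\abs{\lambda_k})^{N_k}$, it follows that
\[
 \abs{(b_k(\partial)Q_k)(0)}
 \le\norm{Q_k}_\infty\int_0^\infty b_k^*(y)e^{-y}\,dy
 \le2e^{m\kappa\abs{\lambda_k}}(2\kappa)^{N_k}\norm{Q_k}_\infty.
\]
Finally, $N_k\ge\kappa\abs{\lambda_k}-1$ and $2\kappa=e^{-m-1}$, so the right side
is at most $\kappa^{-1}e^{-\kappa\abs{\lambda_k}}\norm{Q_k}_\infty$.
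\end{proof}

\begin{lem}[Excess growth of the kernel]\label{lem:excess}
Suppose that $\rho>1$ and $\rho>\max_kr(A_k)$. There are $\eps>0$, $c>0$ and
$\lambda>\rho$ such that
\[
 \Theta_\alpha:=\max_{\beta\le\alpha}e^{-\eps\abs{\alpha-\beta}}\norm{G(\alpha,\beta)}
 \ge c\lambda^{\min\alpha}\qquad\text{for all }\alpha\in\N^m.
\]
\end{lem}

\begin{proof}
Take the curve of Lemma~\ref{lem:curve}. The matrix $I-P(z(t))$ is singular over
the field of meromorphic germs at $0$. Multiplying a kernel vector by a power of
$t$, we obtain a holomorphic $v(t)$ with $P(z(t))v(t)=v(t)$ and $v(0)\ne0$. Choose
a functional $\psi$ with $\psi(v(0))\ne0$, and divide $v(t)$ by $\psi(v(t))$.
Lemma~\ref{lem:wave} gives
\begin{equation}\label{eq:one}
 1=\sum_{k=1}^me^{\alpha_kc_kt^q}U_k(t),\qquad
 U_k(t)=e^{-\alpha_kc_kt^q}\sum_{\substack{\beta\in\HH,\ \beta\le\alpha\\ \beta_k=0}}
 z(t)^{\alpha-\beta}\,\psi\bigl(G(\alpha,\beta)v(t)\bigr).
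\end{equation}
Let $0<\eps\le\frac14\log\rho$, and let $h>0$ be so small that $z$ and $v$ are
holomorphic near $\{\abs t^q\le h\}$ and $\abs{z_j(t)}\le\rho^{-1/2}$ there. Use
$\norm{G(\alpha,\beta)}\le\Theta_\alpha e^{\eps\abs{\alpha-\beta}}$ and sum over
$\alpha_j-\beta_j$ for $j\ne k$. Each of these geometric series has ratio at most
$\rho^{-1/4}$. Hence
\[
 \abs{U_k(t)}\le C\Theta_\alpha\rho^{-\alpha_k}
 \exp\bigl(\alpha_k(\eps+Ch^{1+1/q})\bigr)\qquad(\abs t^q\le h),
\]
with $C$ independent of $\alpha$, $\eps$ and small $h$.

Replace $t$ by $\omega t$ in \eqref{eq:one} and average over the $q$th roots of
unity $\omega$. The exponentials do not change. The average of $U_k$ is a
holomorphic function $Q_k$ of $s=t^q/h$ on the unit disk, and it obeys the same
bound. Lemma~\ref{lem:exp} with $\lambda_k=h\alpha_kc_k$ now gives
\[
 \kappa\le C\Theta_\alpha\sum_{k=1}^m(\rho e^\delta)^{-\alpha_k},\qquad
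 \delta=\kappa h\min_j\abs{c_j}-Ch^{1+1/q}-\eps.
\]
Choose first $h$ and then $\eps$ so small that $\delta>0$. The lemma follows with
$\lambda=\rho e^\delta$ and $c=\kappa/(Cm)$.
\end{proof}

\section{Main results}\label{sec:main}

\begin{theo}\label{thm:main}
Let $m\ge1$ and $A_1,\dots,A_m\in M_n(\C)$. If $\rho\ge1$, there is
$\xi\in\ell^\infty(\HH;\C^n)$ whose solution satisfies
\begin{equation}\label{eq:main}
 \norm{x_\alpha}\ge\rho^{\min\alpha}\qquad\text{for every }\alpha\in\N^m.
\end{equation}
If $\rho>1$ and $\rho>\max_kr(A_k)$, the base $\rho$ in \eqref{eq:main} can be
replaced by a larger number, depending on the system.

In particular, every weakly attractive system with matrix coefficients is
exponentially stable, and hence Lyapunov stable.
\end{theo}

\begin{proof}
If $\rho=1$, then \eqref{eq:critical} gives $z\in\T^m$ and a unit vector $v$ with
$P(z)v=v$, where $\T$ is the unit circle. The array $x_\alpha=z^{-\alpha}v$ solves
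\eqref{eq:FM} and has norm one everywhere.

Let $\rho>1$. If $r(A_k)=\rho$ for some $k$, then \eqref{eq:main} follows from
Lemma~\ref{lem:axis}. Otherwise $\rho>\max_kr(A_k)$, and Lemma~\ref{lem:excess}
provides $\eps$, $c$ and $\lambda>\rho$. Apply Lemma~\ref{lem:plank} to $K=G$ with
this $\eps$, and divide the datum by $c$. By \eqref{eq:rep}, the solution
satisfies $\norm{x_\alpha}\ge\lambda^{\min\alpha}$ for all $\alpha\in\N^m$.

A weakly attractive system must therefore have $\rho<1$. It is then
exponentially stable by Lemma~\ref{lem:growth}.
\end{proof}

\begin{cor}\label{cor:equiv}
For complex matrix coefficients, weak attractivity, attractivity, exponential
stability and the inequality $\rho<1$ are equivalent.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:growth} and Definition~\ref{def:stab}, each property implies the
one listed before it. By Theorem~\ref{thm:main}, the first implies the last.
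\end{proof}

We turn to operator coefficients. A \emph{limiting direction} of a set
$\Omega\subset\N^m$ is a limit of $\alpha/\abs\alpha$ along a sequence in $\Omega$
with $\abs\alpha\to\infty$.

\begin{theo}\label{thm:banach}
Let $A_1,\dots,A_m$ be bounded operators on a complex Banach space.
\begin{enumerate}
\item[(a)] If $1<\lambda<\rho$, some datum gives
$\norm{x_\alpha}\ge\lambda^{\min\alpha}$ for every $\alpha\in\N^m$. Thus weak
attractivity implies $\rho\le1$.
\item[(b)] Let $\Omega\subset\N^m$ have at least two limiting directions. If every
datum gives $x_\alpha\to0$ as $\abs\alpha\to\infty$ in $\Omega$, then $\rho<1$ and
the system is exponentially stable. In particular, for $m\ge2$, attractivity
implies exponential stability.
\end{enumerate}
\end{theo}

\begin{proof}
(a) Put $\eps=\log(\rho/\lambda)$ and define $\Theta_\alpha$ as in
Lemma~\ref{lem:excess}. By \eqref{eq:critical} with $t=0$, Lemma~\ref{lem:wave}
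and \eqref{eq:geom},
\[
 1\le\sum_{\beta\le\alpha}\norm{G(\alpha,\beta)}\rho^{-\abs{\alpha-\beta}}
 \le\Theta_\alpha\sum_{\beta\le\alpha}\lambda^{-\abs{\alpha-\beta}}
 \le C\Theta_\alpha\lambda^{-\min\alpha},
\]
where $\beta$ runs over $\HH$. Apply Lemma~\ref{lem:plank} and rescale.

(b) Let $T_\alpha$ be the bounded map $\xi\mapsto x_\alpha$. The uniform
boundedness principle gives $C$ with $\norm{T_\alpha}\le C$ on $\Omega$. We claim
that for each $\delta>0$ there is $R$ such that
\begin{equation}\label{eq:tight}
 \norm{T_\alpha\eta}\le\delta\norm\eta_\infty\quad
 \text{if $\alpha\in\Omega$ and $\eta$ is supported in $\{\abs\beta>R\}$}.
\end{equation}
Suppose not. By causality, we can then choose recursively $\alpha^j\in\Omega$ and
data $\eta^j$ of norm at most one, supported in
$\{\abs{\alpha^{j-1}}<\abs\beta<\abs{\alpha^j}\}$, with
$\norm{T_{\alpha^j}\eta^j}>\delta$. Note that $T_{\alpha^j}\eta^i=0$ for $i>j$.
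As in the inheritance lemma of \cite{BM}, we choose signs one at a time, using
$\max_\pm\norm{y\pm w}\ge\norm w$. This gives a datum $\xi=\sum_j\pm\eta^j$ with
$\norm{T_{\alpha^j}\xi}>\delta$ for all $j$, contrary to the hypothesis. So
\eqref{eq:tight} holds.

Now suppose that $\rho\ge1$. Let $c$ be a subgradient at $0$ of the convex
function $\log\rho(t)$. Since $\rho(s\one)=e^s\rho$, we have $\sum_kc_k=1$. Choose
a limiting direction $d\ne c$ of $\Omega$. Its coordinates also sum to one, so $c$
and $d$ are linearly independent. Hence there is $u\in\R^m$ with $c\cdot u=0$ and
$d\cdot u=-1$. Put $U=\max_k\abs{u_k}$. Fix $L>0$ with $Ce^{-L}<1/2$, then
$\delta>0$ with $\delta e^{LU}<1/2$, and then $R$ as in \eqref{eq:tight}.

For $\alpha\in\Omega$ let $t=Lu/\abs\alpha$. Then
$\rho(t)\ge\rho e^{c\cdot t}\ge1$, so the point $z$ in \eqref{eq:critical}
satisfies $\abs{z_k}\le e^{t_k}$. For $v\in X$, the vector $G_\alpha(z)v$ is the
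image under $T_\alpha$ of the datum equal to $z^{\alpha-\beta}v$ for
$\beta\le\alpha$ and to zero elsewhere. Split this datum into its parts on
$\abs\beta\le R$ and $\abs\beta>R$. Lemma~\ref{lem:wave} gives
\[
 1\le\norm{G_\alpha(z)}\le
 C\exp\Bigl(\frac{L\,u\cdot\alpha+LUR}{\abs\alpha}\Bigr)+\delta e^{LU}.
\]
Let $\abs\alpha\to\infty$ in $\Omega$ with $\alpha/\abs\alpha\to d$. The right side
tends to $Ce^{-L}+\delta e^{LU}<1$, a contradiction. So $\rho<1$, and
Lemma~\ref{lem:growth} applies. For the last assertion, take
$\Omega=\{s\one:s\in\N\}\cup\{s(\one+e_1):s\in\N\}$.
\end{proof}

Finally, let $X=X_1\oplus\dots\oplus X_m$ be a direct sum of complex Banach
spaces, with coordinate projections $\Pi_k$, and let $A$ be a bounded operator on
$X$. The Roesser system \cite{Roesser} is
\begin{equation}\label{eq:roesser}
 \Pi_ky_{\alpha+e_k}=\Pi_kAy_\alpha\qquad(\alpha\in\N^m,\ 1\le k\le m).
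\end{equation}
Its data are the values $\Pi_ky_\alpha$ with $\alpha_k=1$, which are arbitrary but
uniformly bounded. Definition~\ref{def:stab} applies without change.

\begin{cor}[Roesser systems]\label{cor:roesser}
The system \eqref{eq:roesser} is exponentially stable in each of the following
cases:
\begin{enumerate}
\item[(a)] $\dim X<\infty$ and the system is weakly attractive;
\item[(b)] all solutions with bounded data tend to zero along a fixed set
$\Omega$ with at least two limiting directions, as happens when $m\ge2$ and the
system is attractive.
\end{enumerate}
\end{cor}

\begin{proof}
Put $A_k=\Pi_kA$. Every solution of \eqref{eq:FM} with datum $\xi$ solves
\eqref{eq:roesser} on $\N^m$, with the bounded data $A_k\xi_{\alpha-e_k}$. So the
hypothesis passes to \eqref{eq:FM}, and Theorem~\ref{thm:main} or
Theorem~\ref{thm:banach} gives $\rho<1$.

Now let $y$ be any solution of \eqref{eq:roesser} with bounded data, extended by
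zero outside $\N^m$. On $\N^m$ it satisfies
\[
 y_\alpha=\sum_kA_ky_{\alpha-e_k}+h_\alpha,\qquad
 h_\alpha=\sum_{k:\,\alpha_k=1}\Pi_ky_\alpha.
\]
Hence $y_\alpha=\sum_{0\le\gamma\le\alpha-\one}W_\gamma h_{\alpha-\gamma}$. The
array $h$ is bounded by $m$ times the norm of the data, and only terms with
$\abs\gamma\ge\min\alpha-1$ contribute. The exponential decay of $W_\gamma$ in
Lemma~\ref{lem:growth} completes the proof.
\end{proof}

\section{Sharpness of the rate and of the hypotheses}\label{sec:sharp}

The first example shows that no essentially larger lower bound than
\eqref{eq:main} holds for all systems with a given value of $\rho$.

\begin{ex}[Scalar transport]
Fix $\rho\ge1$, and let $\Phi:\N^m\to(0,\infty)$ be such that
$\Phi(\alpha)\rho^{-\min\alpha}$ is unbounded. Then
$\Phi(\alpha)\rho^{-\alpha_k}$ is unbounded for some $k$. The scalar system
$x_\alpha=\rho x_{\alpha-e_k}$ has toral spectral radius $\rho$ and satisfies
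$\abs{x_\alpha}\le\rho^{\alpha_k}\norm\xi_\infty$. So no datum gives
$\abs{x_\alpha}\ge\Phi(\alpha)$ for all $\alpha$.
\end{ex}

The second example shows that \eqref{eq:aim} can fail in infinite dimensions, and
that one limiting direction does not suffice in Theorem~\ref{thm:banach}(b).

\begin{ex}[A weighted shift along the diagonal]
For $i\in\N_0$ let $\tau(i)=\sum_{j\ge1}\operatorname{dist}(4^{-j}i,\Z)$. The terms
with $j\le p$ have period $4^p$, so
\[
 \abs{\tau(i+4^p)-\tau(i)}\le\sum_{j>p}4^{p-j}=\tfrac13\qquad(p\ge0).
\]
At $i=(4^p-1)/3$ each of the first $p$ terms is at least $1/4$, so $\tau$ is
unbounded. On $\ell^2(\N_0)$, with standard basis $(b_i)$, define $Sb_0=0$ and
$Sb_i=2^{\tau(i)-\tau(i-1)}b_{i-1}$. Then $\norm{S^{4^p}}\le2^{1/3}$ for all
$p\ge0$. Large powers of $S$ annihilate any given finitely supported vector, so
$S^{4^p}\to0$ strongly. On the other hand, $\norm{S^i}\ge2^{\tau(i)}$ is unbounded.

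On the Hilbert space $X=\ell^2(\N_0)^m$, consider the FM system with components
\[
 x^{(1)}_\alpha=Sx^{(m)}_{\alpha-e_1},\qquad
 x^{(k)}_\alpha=x^{(k-1)}_{\alpha-e_k}\quad(2\le k\le m).
\]
Following $m$ steps backwards gives
$x_{\alpha+\one}=(S\oplus\dots\oplus S)x_\alpha$ for $\alpha\in\N^m$. Thus every
solution tends to zero along the fixed sequence $(4^p+1)\one$, and the system is
weakly attractive. But $x^{(1)}_{i\one}=S^i\xi^{(m)}_{\one-e_1}$, so the system is
not Lyapunov stable.
\end{ex}

\section{Conclusion}
An FM system with complex matrix coefficients is either exponentially stable or
has a solution with bounded data whose norm is at least $\rho^{\min\alpha}\ge1$ at
every interior site. The convergence hypothesis in \cite{BM} can therefore be
replaced by the requirement that each solution come arbitrarily close to zero.
For operator coefficients that requirement gives $\rho\le1$ but not Lyapunov
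stability, whereas convergence in two limiting directions gives exponential
stability. When $\rho>1$ and $\rho>\max_kr(A_k)$, we have shown that a matrix
system admits a base larger than $\rho$ in \eqref{eq:main}. We have not
determined the best base for an individual system.

\begin{thebibliography}{99}

\bibitem{Bach}
O.~Bachelier, T.~Cluzeau, R.~David, F.~J.~Silva Alvarez, Na.~Yeganefar and
Ni.~Yeganefar, Structural stability, asymptotic stability and exponential
stability for linear multidimensional systems: the good, the bad and the ugly,
\emph{Internat. J. Control} 91 (2018), 2714--2725.

\bibitem{Ball}
K.~Ball, The plank problem for symmetric bodies, \emph{Invent. Math.} 104 (1991),
535--543.

\bibitem{BM2D}
A.~Bourget and T.~McMillen, Stability of doubly indexed discrete linear systems,
arXiv:2610.36173.

\bibitem{BMspec}
A.~Bourget and T.~McMillen, Stability of multidimensional linear discrete
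systems, arXiv:2610.34802.

\bibitem{BM}
A.~Bourget and T.~McMillen, Attractivity implies Lyapunov stability for
multidimensional Fornasini--Marchesini systems, arXiv:2611.09750.

\bibitem{BMbdry}
A.~Bourget and T.~McMillen, Boundary conditions, structural stability, and
attractivity of Fornasini--Marchesini systems, arXiv:2612.09267.

\bibitem{BMcomm}
A.~Bourget and T.~McMillen, Stability classification of multidimensional discrete
systems with commuting matrices, arXiv:2612.37962.

\bibitem{FM}
E.~Fornasini and G.~Marchesini, Doubly-indexed dynamical systems: state-space
models and structural properties, \emph{Math. Systems Theory} 12 (1978).

\bibitem{GKP}
A.~Glazyrin, R.~Karasev and A.~Polyanskii, Covering by planks and avoiding zeros
of polynomials, arXiv:2112.05382.

\bibitem{Mir}
A.~Mironchenko, Uniform weak attractivity and criteria for practical global
asymptotic stability, arXiv:1702.06314.

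\bibitem{MV}
V.~M\"uller and J.~Vr\v{s}ovsk\'y, Orbits of linear operators tending to infinity,
\emph{Rocky Mountain J. Math.} 39 (2009), 219--230.

\bibitem{OM}
O.~Ortega-Moreno, An optimal plank theorem, arXiv:1906.04126.

\bibitem{PS}
Y.~Peres and W.~Schlag, Two Erd\H{o}s problems on lacunary sequences: chromatic
number and Diophantine approximation, \emph{Bull. Lond. Math. Soc.} 42 (2010),
295--300.

\bibitem{Roesser}
R.~P.~Roesser, A discrete state-space model for linear image processing,
\emph{IEEE Trans. Automat. Control} 20 (1975), 1--10.

\bibitem{Schmidt}
W.~M.~Schmidt, On badly approximable numbers and certain games,
\emph{Trans. Amer. Math. Soc.} 123 (1966), 178--199.

\bibitem{Zhao}
Y.~Zhao, Exploring a planet, revisited, \emph{Amer. Math. Monthly} 129 (2022),
678--680.

\end{thebibliography}

\end{document}
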